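\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dv}{\operatorname{div}}

\title{Minimax Density Ratio and Mutual Information Estimation\\ by Ridge Products for Smooth Strongly Log-Concave Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ratio of a joint density to the product of its marginals determines both mutual information and the stabilized weights of causal inference. We estimate this ratio in high dimension without a structural model for it. The joint density on $\R^{d_1}\times\R^{d_2}$, with $d_1\le d_2$, is assumed to be smooth and strongly log-concave with a fixed condition number. For large $d=d_1+d_2$ and sample sizes $d\le n\le e^{\sqrt d}$, we prove that the minimax error for mutual information has order
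\[
\eta=\min\Big\{d_1\frac{\log d}{\log n},\ d\Big(\frac{\log d}{\log n}\Big)^2\Big\},
\]
and that the minimax mean absolute error for the log-ratio has order $\sqrt\eta+\eta$. A product of ridge functions with fixed directions, computed in polynomial time, attains both rates. The quantity $\eta$ is also the separation rate for testing independence. In particular, the log-weights of a scalar treatment can be learned to any fixed accuracy from a number of observations polynomial in $d$, although $e^{\sqrt d}$ observations do not suffice for the joint log-density.
\end{abstract}

\section{Introduction}

Density ratio estimation (DRE) rests on the expectation that a ratio can be easier to learn than the densities which form it. This expectation matters most in high dimension. Wang, Huang, Gong and Zhang~\cite{WHGZ} proposed to approximate a ratio by a product of ridge functions,
\begin{equation}\label{eq:pp}
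r_K(x)=\prod_{k=1}^Kf_k(a_k^\top x).
\end{equation}
Two of their three applications concern the ratio between the joint density of a pair $(U,V)$ and the product of its marginals. In causal inference $U$ is a scalar treatment and $V$ is a long vector of covariates. In mutual information estimation both vectors are long.

Their theorem compares the fitted product with its population counterpart at a fixed $K$. It leaves open the question that motivates the method. When the true ratio has no ridge structure, sparsity or low-dimensional representation, can a product of the form \eqref{eq:pp} still learn it from polynomially many observations? If so, what accuracy is possible?

We answer both questions for the dependence ratio of a smooth, strongly log-concave law with fixed condition number. This class is nonparametric, and it allows mutual information proportional to the dimension. Let $d_1$ be the smaller of the two dimensions and let $d$ be their sum. For large $d$ and $n=d^m\le e^{\sqrt d}$ observations, with $m\ge1$, the minimax errors have the following orders.
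\begin{center}
\begin{tabular}{lcc}
\hline
& mutual information & log-ratio, in $L^1(p)$\\
\hline
$d_1=1$ & $1/m$ & $1/\sqrt m$\\
$d_1\le d/m$ & $d_1/m$ & $\sqrt{d_1/m}+d_1/m$\\
$d_1>d/m$ & $d/m^2$ & $d/m^2$\\
\hline
\end{tabular}
\end{center}
The upper and lower bounds agree up to constants. In every row the joint log-density has error at least of order $d/m^2$. For a scalar treatment the ratio thus has polynomial sample complexity, while the density needs more than $e^{\sqrt d}$ observations.

The estimator has the form \eqref{eq:pp}, but it is fitted by linear score matching along fixed directions. We make no claim about the greedy algorithm of~\cite{WHGZ}. Our constants are large and have not been optimized.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:dre} formulates the problem. Section~\ref{sec:pp} gives the estimator and the theorems, and Section~\ref{sec:app} applies them. All proofs are in the appendices.

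\section{Related Work}\label{sec:related}

\textbf{Models for the Ratio.} Guarantees for direct DRE usually place the ratio in a class of controlled complexity~\cite{NWJ}. Over H\"older classes of smoothness $\beta$ the squared error is $n^{-2\beta/(2\beta+d)}$~\cite{HM}, which is uninformative until $n$ is exponential in $d$. Wang, Huang and Zhang~\cite{WHZ} obtain exponents bounded away from zero for additive projection pursuit, assuming that the ratio is bounded and has a summable ridge expansion. We assume neither property.

\textbf{Density-Chasm Problem.} A distribution-free, high-confidence lower bound on mutual information cannot exceed $O(\log n)$~\cite{MS}. Telescoping methods~\cite{RXG,CMSE} and diffusion methods~\cite{KBV,FBM} introduce intermediate distributions in order to reach larger values. Our estimator belongs to the second group. It uses Hyv\"arinen's criterion~\cite{Hyv} and a version of the pointwise log-density formula in~\cite{KBV}. Polynomial score estimation along a diffusion was used for Gaussian mixtures in~\cite{CKS}. Our contribution is to show that an estimator of this kind is minimax for the ratio and for mutual information over a nonparametric class.

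\textbf{Dimension-Free Polynomial Approximation.} This is the closest work in technique. Bizeul and Klartag~\cite{BK} found the rate $\log d/\log n$ for Lipschitz regression under log-concave designs that satisfy a Gaussian-rate approximation inequality. Bizeul~\cite{Biz} proved that inequality for all strongly log-concave laws. An argument for it by Gaussian observations also appears, with attribution to earlier sources, in Appendix~H of a study of score learning~\cite{Score}. We use this inequality and the heat-flow calculus of Klartag and Putterman~\cite{KP}, and claim no novelty for either.

Applied to the whole score, the inequality gives an error of order $d/m$, which is not optimal in any row of the table. We improve it in two ways: by diffusing only the shorter vector, and by exploiting the regularity gained after integration over time. For the lower bound we construct a random dependence of high degree whose log-density satisfies global Hessian bounds. To our knowledge the resulting minimax rates are new.

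\section{Density Ratio Estimation}\label{sec:dre}

Let $X=(U,V)\in\R^{d_1}\times\R^{d_2}$ have density $p$, where $1\le d_1\le d_2$ and $d=d_1+d_2$. From $n$ independent copies of $X$ we estimate
\[
r^*(u,v)=\frac{p(u,v)}{p_U(u)p_V(v)},\qquad \MI=\E_p\log r^*(X).
\]
The loss of a positive function $r$ is $\cL(r)=\E_p|\log r(X)-\log r^*(X)|$.

For $\kappa>1$, let $\cC_d(\kappa)$ consist of the densities $e^{-W}$ on $\R^d$ for which $W-|x|^2/2$ and $\kappa|x|^2/2-W$ are convex. Equivalently, $\nabla W$ is Lipschitz and $I\preceq\nabla^2W\preceq\kappa I$ almost everywhere. The lower bound $I$ fixes the scale of the data.

\begin{assumption}\label{as}
The number $\kappa>1$ is fixed, $p\in\cC_d(\kappa)$, and $d\le n\le e^{\sqrt d}$. The dimension $d$ exceeds a sufficiently large $d_0(\kappa)$.
\end{assumption}

Throughout we write
\[
m=\frac{\log n}{\log d},\qquad \eta=\min\Big\{\frac{d_1}m,\frac d{m^2}\Big\}.
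\]
Under Assumption~\ref{as} we have $\eta\ge d^{-1/2}$. The letters $c,C$ denote positive constants that depend at most on $\kappa$, and $\gamma$ is the standard Gaussian density in any dimension.

\paragraph{Least Squares.} Applying the inequality of~\cite{Biz} directly to $r^*$, in $L^2(q)$ with $q=p_Up_V$, gives a bound proportional to $\E_q|\nabla r^*|^2$. By the Poincar\'e and Jensen inequalities this is at least $e^{\MI}-1$. We therefore work with logarithms.

\paragraph{Two Unrelated Samples.} It matters that the denominator is built from the marginals of $p$. Consider
\[
p=N(\sqrt d\,e_1,I),\qquad q_0=\gamma,\qquad q_1\propto\gamma\exp\{-\tfrac{\kappa-1}2(x_1-\sqrt d/2)_+^2\}.
\]
All three lie in $\cC_d(\kappa)$, and $\TV(q_0,q_1)\le e^{-d/8}$. Yet $\log(p/q_0)$ and $\log(p/q_1)$ differ by order $d$ in $L^1(p)$. So the general two-sample problem has error at least $cd$ whenever $n\le e^{d/9}$.

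\section{Projection Pursuit DRE}\label{sec:pp}

\subsection{Projection Pursuit Approximation}

For an integer $D\ge1$, take all vectors of $d$ nonnegative integers with sum $2D$ and normalize them to unit length. Call the results $a_1,\dots,a_K$. Then $K=\binom{d+2D-1}{2D}\le d^{2D}$. Let $\mathcal R_D$ be the set of products \eqref{eq:pp} along these directions in which each $\log f_k$ is a polynomial of degree at most $2D$.

\begin{proposition}\label{prop:approx}
Let $p\in\cC_d(\kappa)$, $D\ge1$ and $\eta_D=\min\{d_1/D,d/D^2\}$. Some $r_K\in\mathcal R_D$ satisfies
\[
\cL(r_K)\le C(\sqrt{\eta_D}+\eta_D),\qquad |\E_p\log r_K-\MI|\le C\eta_D.
\]
\end{proposition}

\subsection{Estimation Procedure}

The basic step estimates a conditional log-density. Let $Y$ and $Y'$ be disjoint groups of coordinates of $X$, where $Y$ has dimension $d_Y$ and $Y'$ may be empty. Put $\ell_{Y|Y'}=\log\{p(y|y')/\gamma(y)\}$. For a function $f$ and an $\R^{d_Y}$-valued field $b$, define
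\[
P_tf(y,y')=\E f\big(e^{-t}y+\sqrt{1-e^{-2t}}\,Z,\ y'\big),\qquad
S(b)=2(y\cdot b-\dv_yb)-|b|^2,
\]
where $Z\sim\gamma$. Let $\cP_D$ be the space of polynomials in $(y,y')$ of degree at most $D$, and let $\Phi$ be the vector of its monomials.

Given observations $X_1,\dots,X_N$, let $\hat b_t$ maximize $N^{-1}\sum_iP_tS(b)(X_i)$ over fields with coordinates in $\cP_D$. The criterion is quadratic. The $l$th coordinate of its maximizer is $\hat h_{t,l}^\top\hat G_t^{-1}\Phi$, where
\begin{equation}\label{eq:closed}
\hat G_t=\frac1N\sum_{i=1}^NP_t(\Phi\Phi^\top)(X_i),\qquad
\hat h_{t,l}=\frac1N\sum_{i=1}^NP_t(y_l\Phi-\partial_{y_l}\Phi)(X_i).
\end{equation}
We set $\hat b_t=0$ if $\hat G_t$ is singular. With $t_1,\dots,t_J$ drawn independently and uniformly from $[0,T]$, put
\begin{equation}\label{eq:lhat}
\hat\ell_{Y|Y'}=\frac TJ\sum_{j=1}^JP_{t_j}S(\hat b_{t_j}).
\end{equation}
This is a polynomial of degree at most $2D$.

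\medskip
\noindent\textbf{Algorithm 1.} Let $A$ be a sufficiently large absolute constant.
\begin{enumerate}
\item Set $D=\lfloor m/A\rfloor$, $T=\log d$, $J=\lceil n^{1/4}\rceil$ and $N=\lfloor(n-1)/2\rfloor$. If $D=0$, return $\hat r\equiv1$ and $\widehat\MI=0$.
\item Move the origin to the last observation $X_n$.
\item Using $X_1,\dots,X_N$ in \eqref{eq:lhat}, compute
\[
\log\hat r=\begin{cases}\hat\ell_{U|V}-\hat\ell_U,&d_1\le d/m,\\ \hat\ell_{(U,V)}-\hat\ell_U-\hat\ell_V,&d_1>d/m.\end{cases}
\]
\item Return $\hat r$, written as a member of $\mathcal R_D$ by Lemma~\ref{lem:ridge}, and $\widehat\MI=N^{-1}\sum_{i=N+1}^{2N}\log\hat r(X_i)$.
\end{enumerate}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumption~\ref{as}, Algorithm~1 uses $n^{O(1)}$ real arithmetic operations and returns a product of at most $n$ ridge functions. With probability at least $1-n^{-1/10}$,
\[
|\widehat\MI-\MI|\le C\eta,\qquad \cL(\hat r)\le C(\sqrt\eta+\eta).
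\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\kappa,d,n$ be as in Assumption~\ref{as}. Let $\widehat\MI$, $\hat r$ and $\hat p$ be arbitrary estimators based on $n$ observations. For each of the following inequalities there is $p\in\cC_d(\kappa)$ under which it holds with probability at least $1/4$:
\[
\text{\rm(i)}\ |\widehat\MI-\MI|\ge c\eta,\qquad
\text{\rm(ii)}\ \cL(\hat r)\ge c(\sqrt\eta+\eta),\qquad
\text{\rm(iii)}\ \E_p\Big|\log\frac{\hat p}p\Big|\ge\frac{cd}{m^2}.
\]
Moreover, for every test of $\MI=0$ against $\MI\ge c\eta$ within $\cC_d(\kappa)$, the two worst-case error probabilities sum to at least $3/4$.
\end{theorem}

Appendix~\ref{app:upper} proves Proposition~\ref{prop:approx} and Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\begin{remark}[Selection of Tuning Parameters]
The tuning parameters depend only on $n$, $d_1$ and $d_2$. In particular, Algorithm~1 does not need to know $\kappa$.
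\end{remark}

\section{Applications}\label{sec:app}

In this section $p\in\cC_d(\kappa)$, the accuracy $\varepsilon>0$ is small and fixed, and $d\to\infty$. Implied constants depend on $\kappa$.

\subsection{Application in Causal Inference}

Let $U$ be a scalar treatment and $V$ the covariates. The stabilized weight used in~\cite{WHGZ} is $1/r^*$. So $\cL(\hat r)$ is the mean absolute logarithmic error of the weight $1/\hat r$ at a new observation. Here $\eta=\log d/\log n$, and the number of observations necessary and sufficient for error $\varepsilon$ is $d^{\Theta(1/\varepsilon^2)}$. This is an absolute error, with no normalization by the dimension. By contrast, Theorem~\ref{thm:lower}(iii) shows that the error of any estimator of the joint log-density diverges even when $n=\lfloor e^{\sqrt d}\rfloor$.

\subsection{Application in Mutual Information Estimation}

Mutual information over $\cC_d(\kappa)$ can have order $d_1$. For example, the Gaussian benchmark of~\cite{WHGZ} with coordinatewise correlation $\rho\in(0,1)$ belongs to the class after rescaling, with $\kappa=(1+\rho)/(1-\rho)$. The sample complexity of estimating $\MI$ to error $\varepsilon d_1$ over the whole class is
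\[
d^{\Theta(1/\varepsilon)}\quad\text{if }d_1=o(d),\qquad\qquad d^{\Theta(1/\sqrt\varepsilon)}\quad\text{if }d_1=d_2.
\]
In the second case, mutual information of order $d$ is estimated with small relative error while $\log n$ has order only $\log d$.

\subsection{Application in Independence Testing}

Independence testing is proposed as future work in~\cite{WHGZ}. Reject independence when $\widehat\MI>C\eta$, with $C$ as in Theorem~\ref{thm:upper}. Against alternatives with $\MI>2C\eta$, both error probabilities are at most $n^{-1/10}$. By Theorem~\ref{thm:lower}, this separation is optimal up to a constant. We do not derive a limiting null distribution.

\section{Conclusion}

For smooth strongly log-concave laws and $d\le n\le e^{\sqrt d}$, products of ridge functions estimate the dependence ratio and the mutual information at the minimax rates, in polynomial time. Three questions remain open here. The first is whether greedy selection of directions attains the same rates. The second is the rate for general log-concave laws. The third is whether $d_1$ can be replaced by an intrinsic measure of dependence, such as $\E_p|\nabla\log r^*|^2$.

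\appendix

\section{Proofs of Proposition~\ref{prop:approx} and Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Notations and Standard Facts}

Every $\mu=e^{-W}\in\cC_d(\kappa)$ satisfies the Poincar\'e and logarithmic Sobolev inequalities
\[
\operatorname{Var}_\mu f\le\E_\mu|\nabla f|^2,\qquad \operatorname{Ent}_\mu(f^2)\le2\E_\mu|\nabla f|^2,
\]
and hence Gaussian concentration for Lipschitz functions~\cite{BGL}. Integration by parts gives $\E_\mu(\partial_iW)^2=\E_\mu\partial_i^2W\le\kappa$.

The classes $\cC_d(\kappa)$ are preserved by translations, rotations, products with $\gamma$ and conditioning on coordinates. They are also preserved by taking marginals. For the lower Hessian bound this is Pr\'ekopa's theorem, and for the upper bound it holds because mixtures of log-convex functions are log-convex.

Fix the groups $Y,Y'$. Let $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}Z$, and let $\mu_t=e^{-W_t}$ be the law of $(Y_t,Y')$. This law is a marginal of a rotation of $(Y,Y',Z)$, so it stays in the class. Write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product of $L^2(\mu_t)$, summed over components for vectors and tensors. Let $\Pi_t$ be the orthogonal projection onto $\cP_D$, applied componentwise. Define
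\[
\ell_t=\log\frac{\mu_t(y|y')}{\gamma(y)},\qquad b_t=\nabla_y\ell_t=y-\nabla_yW_t,\qquad
Q_tf=\E[f(Y,Y')\mid(Y_t,Y')=\cdot\,].
\]
Thus $\ell_0=\ell_{Y|Y'}$. The operator $P_t$ is a contraction from $L^2(\mu_t)$ to $L^2(\mu_0)$, and its adjoint is $Q_t$. Since $e^{\ell_t}=P_te^{\ell_0}$ and $Q_tf=P_t(fe^{\ell_0})/P_te^{\ell_0}$, we have
\begin{equation}\label{eq:bt}
b_t=e^{-t}Q_tb_0,\qquad -(\kappa-1)e^{-2t}I\preceq\nabla_y^2\ell_t\preceq0.
\end{equation}
For the lower Hessian bound, observe that $\exp\{\ell_t+(\kappa-1)e^{-2t}|y|^2/2\}$ is a mixture of log-convex functions of $y$.

Let $\bar b_t=\Pi_tb_t$ for $t\le T$, and let $\bar b_t=0$ for $t>T$. Set
\[
\bar\ell=\int_0^TP_tS(\bar b_t)\,dt,\qquad
\cB=\int_0^\infty\|b_t-\Pi_tb_t\|_t^2\,dt,\qquad
\cB_T=\int_0^\infty\|b_t-\bar b_t\|_t^2\,dt.
\]
The function $\bar\ell$ is a polynomial of degree at most $2D$. By \eqref{eq:bt}, $\cB_T\le\cB+e^{-2T}\|b_0\|_0^2$.

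\subsection{Outline of the Proof}

We prove three estimates. The first controls approximation of the score:
\begin{equation}\label{eq:one}
\cB\le\frac{(\kappa-1)^2d_Y}{2(D+1)}\quad\text{in all cases},\qquad
\cB\le\frac{2(\kappa-1)^2d_Y}{(D+1)^2}\quad\text{if $Y'$ is empty}.
\end{equation}
The second passes from the score to the log-density:
\begin{equation}\label{eq:two}
\E(\ell_0-\bar\ell)=\cB_T,\qquad \E|\ell_0-\bar\ell|\le\sqrt{2\cB_T}+\cB_T.
\end{equation}
The third controls sampling error. With the parameters of Algorithm~1, if $D\ge1$ and $\E|X|^2\le5d$, then
\begin{equation}\label{eq:three}
\Pp\big(\|\hat\ell_{Y|Y'}-\bar\ell\|_0>n^{-1/20}\big)\le n^{-1/9}.
\end{equation}
Section~\ref{sec:finish} combines them through the identities
\begin{equation}\label{eq:split}
\log r^*=\ell_{U|V}-\ell_U=\ell_{(U,V)}-\ell_U-\ell_V.
\end{equation}

\subsection{Proof of \eqref{eq:one}}

Let $M_t=\nabla^2W_t-I$, with the Hessian taken in all variables. Then $0\preceq M_t\preceq(\kappa-1)I$, so $M_t^2\preceq(\kappa-1)M_t$. The full Jacobian of $b_t$ consists of the $y$-rows of $-M_t$. By \eqref{eq:bt}, almost everywhere
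\[
|\nabla b_t|^2=\operatorname{tr}(M_t^2)_{yy}\le(\kappa-1)\operatorname{tr}(M_t)_{yy}\le(\kappa-1)^2e^{-2t}d_Y.
\]
This bound does not involve the dimension of $Y'$. Apply the last bound of Lemma~\ref{lem:jackson} to the law $\mu_t$ and each coordinate of $b_t$. Integration over $t$ gives the first inequality.

Now suppose that $Y'$ is empty. Let $f$ be a coordinate of $b_0$ and put $\omega(t)=\|L_tQ_tf\|_t$, with $L_t$ as in Lemma~\ref{lem:flow}. By the Markov property, the flow started from the law $\mu_t$ sends $Q_tf$ to $Q_{t+s}f$ in time $s$. The first bound of Lemma~\ref{lem:jackson} therefore gives
\[
\|(I-\Pi_t)Q_tf\|_t\le2\int_0^\infty e^{-(D+1)s}\omega(t+s)\,ds.
\]
By Minkowski's inequality and Lemma~\ref{lem:flow},
\[
\int_0^\infty\|(I-\Pi_t)Q_tf\|_t^2\,dt\le\frac4{(D+1)^2}\int_0^\infty\omega(t)^2\,dt\le\frac{2\|\nabla f\|_0^2}{(D+1)^2}.
\]
Sum over the coordinates, and use \eqref{eq:bt} and $\|\nabla b_0\|_0^2\le(\kappa-1)^2d_Y$.

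\subsection{Proof of \eqref{eq:two}}

Let $\mathcal A=\Delta_y-y\cdot\nabla_y$ be the generator of $P_t$. Then $\partial_t\ell_t=\mathcal A\ell_t+|b_t|^2$, and so
\[
\partial_tP_t\ell_t=P_t(2\mathcal A\ell_t+|b_t|^2)=-P_tS(b_t).
\]
Fix $y'$. Since $\ell_0$ is concave in $y$, the function $e^{\ell_0}$ grows at most exponentially. Dominated convergence shows that $\ell_t$ tends pointwise to $\ell_0$ as $t\to0$ and to zero as $t\to\infty$. It also shows that $b_t(0,y')=O(e^{-t})$. Together with the Hessian bound in \eqref{eq:bt}, this gives a quadratic bound on $|\ell_t(\cdot,y')|$ that is uniform in $t$. We may thus pass to both limits, and obtain
\[
\ell_0=\int_0^\infty P_tS(b_t)\,dt.
\]

Put $e_t=\bar b_t-b_t$. The adjoint of $\nabla_y$ in $L^2(\mu_t)$ is $\nabla_t^*e=(y-b_t)\cdot e-\dv_ye$. Expanding the square gives $S(\bar b_t)-S(b_t)=2\nabla_t^*e_t-|e_t|^2$. Hence
\[
\bar\ell-\ell_0=F-\int_0^\infty P_t|e_t|^2\,dt,\qquad F=2\int_0^\infty P_t\nabla_t^*e_t\,dt.
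\]
Both integrals converge absolutely in $L^1(\mu_0)$, by Lemma~\ref{lem:poly} and \eqref{eq:bt}. The subtracted integral is nonnegative and has mean $\cB_T$, while $F$ has mean zero.

Let $\varphi$ be smooth with compact support. Lemma~\ref{lem:flow}, applied conditionally on $Y'$, gives $2\int_0^\infty\|\nabla_yQ_t\varphi\|_t^2\,dt\le\|\varphi\|_0^2$. Therefore
\[
\langle\varphi,F\rangle_0=2\int_0^\infty\langle\nabla_yQ_t\varphi,e_t\rangle_t\,dt\le\sqrt{2\cB_T}\,\|\varphi\|_0.
\]
Thus $\|F\|_0\le\sqrt{2\cB_T}$, which proves \eqref{eq:two}.

\subsection{Proof of \eqref{eq:three}}

Put $H=d^D$, so that $d\le H\le n^{1/A}$. Exponents written $O(1)$ are absolute constants independent of $A$. Take $d_0\ge e^{4\kappa}$. Then each of $\dim\cP_D$, $e^{4\kappa D}$, $\kappa D$, $T$ and $\E|Y_t|^2$ is at most $H^{O(1)}$. The same holds for
\begin{equation}\label{eq:b0}
\|\bar b_t\|_t^2\le\|b_0\|_0^2\le(10+2\kappa)d.
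\end{equation}
By Lemma~\ref{lem:poly} and H\"older's inequality, fields $b,b'$ with coordinates in $\cP_D$ satisfy
\begin{equation}\label{eq:Slip}
\|S(b)-S(b')\|_t\le H^{O(1)}(1+\|b\|_t+\|b'\|_t)\|b-b'\|_t.
\end{equation}

Fix $t\le T$. The estimator does not depend on the choice of basis, so for the analysis we take $\Phi$ orthonormal in $L^2(\mu_t)$. Then $\E\hat G_t=I$. Integration by parts shows that $\theta_l=\E\hat h_{t,l}$ is the coefficient vector of $\bar b_{t,l}$. By Jensen's inequality and Lemma~\ref{lem:poly}, every entry of each summand in \eqref{eq:closed} has second moment at most $H^{O(1)}$. With the Frobenius norm on matrices, it follows that
\[
\E\Big[|\hat G_t-I|^2+\sum_l|\hat h_{t,l}-\theta_l|^2\Big]\le H^{O(1)}/n.
\]
By Markov's inequality and a union bound, the bracket is at most $n^{-1/2}$ at all of $t_1,\dots,t_J$, except with probability $H^{O(1)}n^{-1/4}$. On this event the identity
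\[
\hat G_t^{-1}\hat h_{t,l}-\theta_l=\hat G_t^{-1}\{\hat h_{t,l}-\theta_l-(\hat G_t-I)\theta_l\}
\]
gives $\|\hat b_t-\bar b_t\|_t\le H^{O(1)}n^{-1/4}$ at those times.

Let $\tilde\ell=(T/J)\sum_jP_{t_j}S(\bar b_{t_j})$. On the same event, \eqref{eq:Slip} gives $\|\hat\ell_{Y|Y'}-\tilde\ell\|_0\le H^{O(1)}n^{-1/4}$. Moreover, $\tilde\ell$ is an average of $J$ independent elements of $L^2(\mu_0)$, each with mean $\bar\ell$ and norm at most $H^{O(1)}$. Hence $\|\tilde\ell-\bar\ell\|_0\le n^{-1/16}$, except with probability $H^{O(1)}n^{-1/8}$. Taking $A$ large proves \eqref{eq:three}.

\subsection{Completion of the Proofs}\label{sec:finish}

For Proposition~\ref{prop:approx}, replace each term in \eqref{eq:split} by its polynomial $\bar\ell$, with $T$ sufficiently large. Use the first identity if $d_1\le d/D$ and the second otherwise. Then apply \eqref{eq:one}, \eqref{eq:two} and Lemma~\ref{lem:ridge}.

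For Theorem~\ref{thm:upper}, first let $D=0$, so that $\eta\ge d_1/A^2$. We have $\nabla_u\log r^*=-\nabla_uW+\E[\nabla_uW\mid U]$. The logarithmic Sobolev inequality for $p_U$ then gives $\MI\le\frac12\E|\nabla_u\log r^*|^2\le\kappa d_1/2$. Also, every joint density satisfies
\begin{equation}\label{eq:tail}
\Pp(\log r^*(X)<-z)\le e^{-z},\qquad z\ge0,
\end{equation}
because $\E_p[1/r^*]\le1$. Thus $\cL(1)\le\MI+2\le C\eta$, which settles this case.

Now let $D\ge1$. Gaussian concentration gives $|X_n-\E X|\le2\sqrt d$, except with probability $e^{-d/2}\le1/n$. Condition on such an $X_n$. In the new coordinates $\E|X|^2\le5d$. Since $D+1\ge m/A$, \eqref{eq:one} and \eqref{eq:b0} give $\cB_T\le C\eta+C/d\le C\eta$ for each term used in Step~3. For $A\ge20$ we also have $n^{-1/20}\le1/d\le\eta$. By \eqref{eq:two} and \eqref{eq:three}, except with probability $3n^{-1/9}$,
\[
\cL(\hat r)\le C(\sqrt\eta+\eta),\qquad|\E_p\log\hat r-\MI|\le C\eta,\qquad \E_p(\log\hat r)^2\le H^{O(1)}.
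\]
Chebyshev's inequality on the second part of the sample gives $|\widehat\MI-\E_p\log\hat r|\le n^{-1/20}$, except with probability $n^{-1/9}$. The total failure probability is at most $5n^{-1/9}\le n^{-1/10}$.

Finally, $P_t$ acts on monomials by explicit Gaussian moment formulas. All the linear systems have size $H^{O(1)}$, and $K\le H^2\le n$. This gives the claims about computation and the number of factors.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct a random regression of $U$ on $V$ that a sample cannot distinguish from independence. We then modify it on a set of negligible probability so that it satisfies the global Hessian bounds. All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in $n$ and $d_1$.

\subsection{A Random Dependence of High Degree}

Choose $\lambda\in(0,1/4]$ with $(1+\lambda)/(1-\lambda)\le\kappa$. It suffices to construct laws whose potentials have Hessians between $(1-\lambda)I$ and $(1+\lambda)I$. Multiplying $X$ by $\sqrt{1-\lambda}$ then puts them in $\cC_d(\kappa)$ and leaves the estimation problems unchanged.

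For a small $\varepsilon_0=\varepsilon_0(\lambda)\le\lambda$ to be chosen below, set
\[
k=\lceil100m\rceil,\qquad w=\lfloor d_2/k\rfloor,\qquad s=\min\{d_1,w\},\qquad\tau^2=\varepsilon_0/k,\qquad\varrho^2=\frac{\tau^2}{1+\tau^2}.
\]
For large $d$ we have $w\ge d/(4k)\ge8\sqrt d$. It follows that
\[
\iota:=\frac s2\log(1+\tau^2)\ge c\eta\ge cd^{-1/2}.
\]
We take $U\in\R^s$. The other $d_1-s$ coordinates of $U$ are independent standard Gaussians under every law below, and we omit them.

Let $\psi$ be the inverse stereographic projection from $\R^w$ to the unit sphere of $\R^{w+1}$:
\[
\psi(x)=\frac{(2\rho x,\ |x|^2-\rho^2)}{|x|^2+\rho^2},\qquad
\psi(x)\cdot\psi(x')=1-\frac{2\rho^2|x-x'|^2}{(\rho^2+|x|^2)(\rho^2+|x'|^2)}.
\]
Choose $\rho$ so that $\E\psi(Z)=0$ for $Z\sim\gamma$. By symmetry, continuity and the law of large numbers, this is possible with $w/2\le\rho^2\le2w$. The map $\psi$ is $(2/\rho)$-Lipschitz.

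Split the first $kw$ coordinates of $v$ into blocks $v_1,\dots,v_k\in\R^w$, and put
\[
\Psi(v)=\psi(v_1)\otimes\dots\otimes\psi(v_k),\qquad\xi(v,v')=\Psi(v)\cdot\Psi(v'),\qquad g(v)=\tau\Gamma\Psi(v).
\]
Here $\Gamma$ is a matrix with $s$ rows and independent standard Gaussian entries. Under both of the following laws $V\sim\gamma$:
\[
p_g:\ U\mid V\sim N(g(V),I_s),\qquad\qquad p_0:\ U\mid V\sim\nu:=N(0,(1+\tau^2)I_s).
\]

For independent $V,V'\sim\gamma$, write $\xi=\xi(V,V')=\prod_jR_j$, where $R_j=\psi(V_j)\cdot\psi(V_j')$. The $R_j$ are independent. Given $V'$, each is a centered Lipschitz function of a Gaussian vector, so it is sub-Gaussian with variance proxy $8/w$. In particular,
\begin{equation}\label{eq:xi}
\E\xi^2\le(8/w)^k\le d^{-k/2}\le n^{-50}.
\end{equation}

\paragraph{The Sample Does Not Reveal the Dependence.} Draw $g$, and then draw $n+1$ observations from $p_g$. Given $V_1,\dots,V_{n+1}$, which here denote the observed vectors, the $s$ coordinate sequences of $U$ are independent with law $N(0,I+\tau^2\Xi)$. The matrix $\Xi$ has entries $\xi(V_i,V_j)$ and unit diagonal. Relative to the covariance under $p_0$, this covariance is $I+\varrho^2(\Xi-I)$, and $\varrho^2(\Xi-I)\succeq-I/2$. Since $z-\log(1+z)\le z^2$ for $z\ge-1/2$,
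\begin{equation}\label{eq:KL}
\mathrm{KL}\big(\E_gp_g^{\otimes(n+1)}\,\big\|\,p_0^{\otimes(n+1)}\big)\le s(n+1)^2\E\xi^2=o(1).
\end{equation}

\paragraph{The Marginal of $U$ Is Close to $\nu$.} Let $\phi_z$ be the standard bivariate normal density with correlation $z$. A Gaussian integral gives $\int_\R\phi_z(u,u)/\gamma(u)\,du=(1-z)^{-1}$. Applying this in each coordinate,
\[
\E_g\chi^2(p_{g,U}\|\nu)=\E(1-\varrho^2\xi)^{-s}-1\le2s\tau^2\,\E\big[|\xi|e^{2s\tau^2|\xi|}\big].
\]
Since $|\xi|\le(R_1^2+R_2^2)/2$ and $s\le w$, we have $\E e^{4s\tau^2|\xi|}\le(1-32\tau^2)^{-1}\le2$. By Cauchy--Schwarz and \eqref{eq:xi}, the last display is at most $n^{-24}$. Hence
\begin{equation}\label{eq:marg}
\E_g\TV(p_{g,U},\nu)\le\tfrac12n^{-12}.
\end{equation}

\subsection{Enforcing the Hessian Bounds}

Call $v$ \emph{good} if, for all $v'$ with $|v'-v|<1$ and all $y\in\R^{d_2}$,
\begin{equation}\label{eq:good}
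|g(v'+y)-g(v')|\le\frac\lambda8|y|,\qquad
|g(v'+y)-g(v')-\nabla g(v')y|\le\frac\lambda{20\sqrt w}|y|^2.
\end{equation}
By Lemma~\ref{lem:good}, we can choose $\varepsilon_0$ so that each fixed $v$ is good with probability at least $1-e^{-d}$. Define the closed set
\[
G'=\{(u,v):v\text{ is good and }|u-g(v)|\le3\sqrt w\}.
\]
Let $G$ be its open unit neighborhood, and let $\beta=1-p_g(G')$. Gaussian concentration gives $\E_g\beta\le e^{-d}+e^{-2w}\le2n^{-16}$.

Write $p_g=\gamma e^{-h}$, where $h=\frac12|u-g(v)|^2-\frac12|u|^2$. Fix $(u,v)\in G$. Then \eqref{eq:good} holds at $v'=v$, and $z=u-g(v)$ satisfies $|z|\le3\sqrt w+2\le5\sqrt w$. For any increment $(x,y)$, put $\delta=g(v+y)-g(v)$. The first-order Taylor remainder of $h$ equals
\[
-x\cdot\delta+\tfrac12|\delta|^2-z\cdot(\delta-\nabla g(v)y).
\]
By \eqref{eq:good}, its absolute value is at most $\frac\lambda2(|x|^2+|y|^2)$.

Suppose that $\beta\le1/2$. Lemma~\ref{lem:ext} gives a function $\tilde h$ equal to $h$ on $G$, with $-\lambda I\preceq\nabla^2\tilde h\preceq\lambda I$. Let $\tilde p_g\propto\gamma e^{-\tilde h}$. This law has the required Hessian bounds, and its Poincar\'e constant is at most $2$.

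It remains to check that the extension does not put much mass outside $G$. The Poincar\'e inequality for the function $(1-\operatorname{dist}(\cdot,G'))_+$ gives
\[
\tilde p_g(G')\,\tilde p_g(G^c)\le2\tilde p_g(G\setminus G').
\]
On $G$ the densities $\tilde p_g$ and $p_g$ are proportional. Therefore $\tilde p_g(G^c)\le2\beta/(1-\beta)\le4\beta$, and so $\TV(\tilde p_g,p_g)\le5\beta$. When $\beta>1/2$, we set $\tilde p_g=p_0$, and the last bound holds trivially.

Combining this with \eqref{eq:KL} and \eqref{eq:marg} gives
\begin{gather}
\TV\big(\E_g\tilde p_g^{\otimes(n+1)},\,p_0^{\otimes(n+1)}\big)=o(1),\label{eq:indist}\\
\E_g\big[\TV(\tilde p_g,p_g)+\TV(p_{g,U},\nu)\big]\le n^{-12}.\label{eq:close}
\end{gather}

\subsection{The Ratio and the Mutual Information of the Alternatives}

Let $\tilde f_g$ be the logarithm of the dependence ratio of $\tilde p_g$, and let $f_g=\log(p_g/p_0)$. Then
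\[
\tilde f_g-f_g=\log\frac{\tilde p_g}{p_g}-\log\frac{\tilde p_{g,U}}\nu-\log\frac{\tilde p_{g,V}}\gamma.
\]
Any two densities satisfy $\Pp_q(|\log(q/q')|>z)\le4\TV(q,q')/z$ for $0<z\le1$, because $|q-q'|\ge qz/2$ on that event. Apply this to the three terms with $z=1/(3d)$. Given $g$, couple $\tilde X\sim\tilde p_g$ and $X\sim p_g$ maximally. By \eqref{eq:close},
\begin{equation}\label{eq:couple}
\Pp\big(|\tilde f_g(\tilde X)-f_g(X)|>1/d\big)\le37dn^{-12}.
\end{equation}
Here and below, probabilities include the randomness of $g$. The same bound holds with $\log(\tilde p_g/p_0)$ in place of $\tilde f_g$.

Write $U=g(V)+Z$. The vector $g(V)$ has law $N(0,\tau^2I_s)$ and is independent of $Z$. Factoring a difference of squares gives
\[
f_g(X)=\iota+\frac{|U|^2}{2(1+\tau^2)}-\frac{|Z|^2}2\ \overset{\rm law}=\ \iota+\varrho\,Z_1\cdot Z_2,
\]
where $Z_1,Z_2$ are independent standard Gaussian vectors in $\R^s$. Note that $\iota\le s\varrho^2\le2\iota$. For a small absolute constant $c_1>0$ and $\zeta=c_1(\sqrt\iota+\iota)$, we claim that
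\begin{equation}\label{eq:anti}
\Pp(|f_g(X)|\ge\zeta)\ge0.9.
\end{equation}
For $\iota\ge80$ this follows from Chebyshev's inequality. For $\iota<80$, condition on $Z_1$. The variable is then Gaussian with standard deviation $\varrho|Z_1|$, which exceeds an absolute multiple of $\sqrt\iota$ with probability $0.95$. The bound on its density gives \eqref{eq:anti}.

Next,
\[
\E_{p_g}f_g=\iota+\frac{\E_V|g(V)|^2-s\tau^2}{2(1+\tau^2)}.
\]
As a function of $g$, the numerator has mean zero and variance $2s\tau^4\E\xi^2\le n^{-49}$. Also $\E f_g(X)^2\le d^2$, and by \eqref{eq:tail} the negative part of $\tilde f_g(\tilde X)$ has second moment at most $2$. So \eqref{eq:couple} and Cauchy--Schwarz give
\[
\E_g\big(\E_{p_g}f_g-\MI(\tilde p_g)\big)_+\le\E\big(f_g(X)-\tilde f_g(\tilde X)\big)_+\le2/d.
\]
Since $\iota\ge cd^{-1/2}$, Markov's inequality yields
\begin{equation}\label{eq:MIlarge}
\Pp\big(\MI(\tilde p_g)\ge\iota/2\big)=1-o(1).
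\end{equation}

\subsection{Completion of the Proof}

Under $p_0$ we have $r^*\equiv1$ and $\MI=0$. By \eqref{eq:indist} and \eqref{eq:MIlarge}, the worst-case errors of any test of $\MI=0$ against $\MI\ge\iota/2$ sum to at least $1-o(1)$. This proves the testing claim. Applying it to the test $\widehat\MI\ge\iota/4$ proves (i).

For (ii), suppose that $\cL(\hat r)\le\zeta/100$ with probability at least $3/4$ under every law in the class. Fit $\hat r$ on $n$ observations, and consider the event $|\log\hat r(X_{n+1})|>\zeta/3$. By Markov's inequality, the estimated and true log-ratios at $X_{n+1}$ differ by more than $\zeta/3$ with probability at most $0.28$. So the event has probability at most $0.28$ under $p_0$. Under the mixture of the laws $\tilde p_g$, it has probability at least $0.62-o(1)$, by \eqref{eq:couple}, \eqref{eq:anti} and $1/d=o(\zeta)$. This contradicts \eqref{eq:indist}.

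Statement (iii) does not depend on how $X$ is split, so take $d_1=\lfloor d/2\rfloor$. Then $\eta\ge d/(3m^2)$. Repeat the preceding argument with $\log(\hat p/p_0)$ in place of $\log\hat r$, using the version of \eqref{eq:couple} for $\log(\tilde p_g/p_0)$.\qed

\section{Technical Lemmas}

In the first two lemmas $\mu_0\in\cC_d(\kappa)$ is arbitrary, $Y'$ is empty, and $f_t=Q_tf$. Call $f$ \emph{admissible} if it is locally Lipschitz and both $f$ and $\nabla f$ grow at most polynomially.

\begin{lemma}[Klartag and Putterman]\label{lem:flow}
Let $L_t=-\Delta+\nabla W_t\cdot\nabla$. For admissible $f,\varphi$ and $t>0$,
\[
\frac d{dt}\langle\varphi_t,f_t\rangle_t=-2\langle\nabla\varphi_t,\nabla f_t\rangle_t=-2\langle\varphi_t,L_tf_t\rangle_t,\qquad
\frac d{dt}\|\nabla f_t\|_t^2\le-2\|L_tf_t\|_t^2.
\]
The two differentiated quantities are continuous at $t=0$. In particular, $2\int_0^\infty\|L_tf_t\|_t^2\,dt\le\|\nabla f\|_0^2$.
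\end{lemma}

\begin{proof}
This is Proposition~2.3 and Lemma~2.5 of~\cite{KP}, at heat time $e^{2t}-1$ and with space rescaled by $e^{-t}$. Those results include the integrations by parts and the continuity at zero. Their growth condition holds because $\mu_0$ has Gaussian decay. In our variables the evolution equations are
\[
\partial_t\mu_t=\dv(b_t\mu_t),\qquad(\partial_t-b_t\cdot\nabla)f_t=-L_tf_t.
\]
They give the first identity, and also
\[
\frac d{dt}\|\nabla f_t\|_t^2=-2\|L_tf_t\|_t^2+2\langle\nabla f_t,(\nabla^2\ell_t)\nabla f_t\rangle_t.
\]
The last term is nonpositive by \eqref{eq:bt}.
\end{proof}

The bound between the first and last terms below is Bizeul's inequality~\cite{Biz}. For the decay estimate in the proof, compare~\cite[Appendix~H]{Score}. We include the argument because we also need the middle term.

\begin{lemma}\label{lem:jackson}
Every admissible $f$ satisfies
\[
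\|f-\Pi_0f\|_0\le2\int_0^\infty e^{-(D+1)t}\|L_tf_t\|_t\,dt\le\frac{\|\nabla f\|_0}{\sqrt{D+1}}.
\]
\end{lemma}

\begin{proof}
Let $\varphi=f-\Pi_0f$, which we may assume is nonzero. Put $a(t)=\|\varphi_t\|_t^2$. This is positive, because Gaussian convolution is injective. By Lemma~\ref{lem:flow} and Cauchy--Schwarz, $a''\ge4\|L_t\varphi_t\|_t^2\ge(a')^2/a$. So $\log a$ is convex.

Let $F=P_t\varphi_t$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give
\[
|\nabla^{D+1}F|^2\le(D+1)!\,(e^{2t}-1)^{-(D+1)}P_t(\varphi_t^2).
\]
Choose $R\in\cP_D$ so that all derivatives of $F-R$ of orders $0,\dots,D$ have mean zero under $\mu_0$. This is a triangular linear system. Repeated use of the Poincar\'e inequality gives $\|F-R\|_0\le\|\nabla^{D+1}F\|_0$. Since $a(t)=\langle\varphi,F-R\rangle_0$, it follows that
\[
a(t)\le(D+1)!\,(e^{2t}-1)^{-(D+1)}a(0).
\]
Thus the convex function $\log a(t)+2(D+1)t$ is bounded above at infinity, and so it is nonincreasing. Hence $\|\varphi_t\|_t\le e^{-(D+1)t}\|\varphi\|_0$. The identity
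\[
\|\varphi\|_0^2=\langle\varphi,f\rangle_0=2\int_0^\infty\langle\varphi_t,L_tf_t\rangle_t\,dt
\]
now gives the first inequality. The second follows from Cauchy--Schwarz and Lemma~\ref{lem:flow}.
\end{proof}

\begin{lemma}\label{lem:poly}
Under any law $e^{-W}\in\cC_d(\kappa)$, every polynomial $R$ of degree at most $D$ satisfies
\[
\E|\nabla R|^2\le\kappa D\,\E R^2,\qquad\E R^4\le e^{4\kappa D}(\E R^2)^2.
\]
\end{lemma}

\begin{proof}
We prove the first claim by induction on $D$, the case $D=0$ being trivial. Let $L=-\Delta+\nabla W\cdot\nabla$. Bochner's identity and the induction hypothesis for each $\partial_iR$ give
\[
\E(LR)^2=\E|\nabla^2R|^2+\E[\nabla R^\top\nabla^2W\,\nabla R]\le\kappa D\,\E|\nabla R|^2.
\]
Now apply Cauchy--Schwarz to $\E|\nabla R|^2=\E[R\,LR]$.

The logarithmic Sobolev inequality and the first claim, both applied to $R^2$, give $\operatorname{Ent}(R^4)\le4\kappa D\,\E R^4$. Jensen's inequality under the law proportional to $R^4e^{-W}$ gives $\operatorname{Ent}(R^4)/\E R^4\ge\log\{\E R^4/(\E R^2)^2\}$. Together these prove the second claim.
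\end{proof}

\begin{lemma}\label{lem:ridge}
If $R$ is a polynomial of degree at most $2D$ on $\R^d$, then $e^R\in\mathcal R_D$. Its factors can be found by solving a linear system.
\end{lemma}

\begin{proof}
This is classical~\cite{Pin}. Suppose that, for some $j\le2D$, the powers $(a_k^\top x)^j$ do not span the homogeneous polynomials of degree $j$. By duality, a nonzero homogeneous polynomial of degree $j$ vanishes at all nonnegative integer vectors with sum $2D$. These points are unisolvent for polynomials of degree $2D$ on the hyperplane $\sum_ix_i=2D$. So the polynomial vanishes on that hyperplane, and by homogeneity it vanishes everywhere. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:good}
If $\varepsilon_0$ is small enough in terms of $\lambda$, each fixed $v$ is good in the sense of \eqref{eq:good} with probability at least $1-e^{-d}$.
\end{lemma}

\begin{proof}
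All constants in this proof are absolute. We first bound the derivatives of $\Psi$. For any point $x$ and unit vector $y$,
\[
\xi(x+zy,x+z'y)=\prod_{j=1}^k\Big(1-\frac{2\rho^2(z-z')^2|y_j|^2}{q_j(z)q_j(z')}\Big),
\]
where $q_j(z)=\rho^2+|x_j|^2+2z\,x_j\cdot y_j+z^2|y_j|^2$. For complex $z$ with $|z|\le\rho/2$ we have $|q_j(z)|\ge\rho^2/2$. When $|z|,|z'|\le\rho/2$, the product is therefore holomorphic and has modulus at most $\prod_j(1+8|y_j|^2)\le e^8$. Its derivative $\partial_z^l\partial_{z'}^l$ at zero is the squared norm of the $l$th derivative of $\Psi$ along $y$. By Cauchy's estimates and polarization, the map $\Theta(x)=\Psi(\rho x)$ and its first three derivatives have operator norms at most $C$.

For $|x-v/\rho|\le1$, $|\theta|\le1$ and $t>0$, define
\[
A_1=\frac{\Theta(x+t\theta)-\Theta(x)}t,\qquad A_2=\frac{\Theta(x+t\theta)-\Theta(x)-t\nabla\Theta(x)\theta}{t^2}.
\]
Let $I_0=(0,1]$, and let $I_i=(2^{i-1},2^i]$ for $i\ge1$. For $t\in I_i$, both maps have norm at most $C2^{-i}$ and are $C$-Lipschitz in $(x,\theta,2^{-i}t)$. For $i=0$ this follows from the integral form of the Taylor remainder. For $i\ge1$ it follows by differentiating the displayed quotients.

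Write $|\Gamma A_l|=\sup_{|z|\le1}z^\top\Gamma A_l$. On each $I_i$ we obtain a Gaussian process whose index $(x,\theta,2^{-i}t,z)$ ranges over a set of bounded diameter in dimension at most $3d$. Its canonical metric is at most $C$ times the Euclidean one, and its variance is at most $C4^{-i}$. The Sudakov--Fernique and Borell--TIS inequalities~\cite{AT} give
\[
\Pp\Big(\sup_{x,\theta,\,t\in I_i}|\Gamma A_l|>C\sqrt d+\sigma\Big)\le\exp(-c\,4^i\sigma^2),\qquad\sigma>0.
\]
Take $\sigma$ to be a large multiple of $\sqrt d$ and sum over $i$ and $l$. With probability at least $1-e^{-d}$, all these suprema are at most $C\sqrt d$.

On that event the two left sides of \eqref{eq:good} are at most $C\tau\sqrt d\,|y|/\rho$ and $C\tau\sqrt d\,|y|^2/\rho^2$. Since $\tau\sqrt d/\rho\le\sqrt{8\varepsilon_0}$ and $\rho\ge\sqrt{w/2}$, a small $\varepsilon_0$ gives \eqref{eq:good}.
\end{proof}

The last lemma uses the convex-envelope construction of~\cite{ALM}.

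\begin{lemma}\label{lem:ext}
Let $h$ be differentiable and let $G$ be a nonempty set. Suppose that
\[
|h(x')-h(x)-\nabla h(x)\cdot(x'-x)|\le\tfrac\lambda2|x'-x|^2\qquad\text{for all $x\in G$ and all $x'$}.
\]
Then there is a function $\tilde h$, equal to $h$ on $G$, such that both $\frac\lambda2|x|^2+\tilde h$ and $\frac\lambda2|x|^2-\tilde h$ are convex.
\end{lemma}

\begin{proof}
Put
\[
F(x')=\tfrac\lambda2|x'|^2+\inf_{x\in G}\big\{h(x)+\nabla h(x)\cdot(x'-x)+\tfrac\lambda2|x'-x|^2\big\}.
\]
Then $F\ge h+\frac\lambda2|\cdot|^2$, with equality on $G$. By hypothesis, $h+\frac\lambda2|\cdot|^2$ has a global affine minorant touching it at each point of $G$. So the convex envelope $F_*$ of $F$ is finite and equals $F$ on $G$.

The function $F-\lambda|\cdot|^2$ is an infimum of affine functions. Hence $F(x+z)+F(x-z)\le2F(x)+2\lambda|z|^2$. Translating every point of a convex combination by $\pm z$ shows that $F_*$ satisfies the same inequality. As $F_*$ is continuous, $F_*-\lambda|\cdot|^2$ is concave. Take $\tilde h=F_*-\frac\lambda2|\cdot|^2$.
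\end{proof}

\end{document}
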